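# Asymptotic minimax risk for sup-norm loss in inverse problems: Solution via pointwise optimal recovery

Claude

*Autonomous unpublished manuscript*

**Summary.** A Hölder function is observed through an operator, in Gaussian white noise, and the function or one of its derivatives is to be estimated in supremum norm. We find the exact asymptotic minimax risk for every mildly ill-posed linear operator that does not couple widely separated frequencies. No translation invariance, homogeneity or locality is required. The risk is the root of one scalar equation, built from the optimal recovery problems at individual points, and a linear estimator attains it. A special case settles the deconvolution problem left open by Donoho (1994). The result extends to smooth nonlinear inverse problems. The main tools are a form of Korostelev's hypercube lemma that involves only the lengths of the edges, and a procedure that assembles overlapping extremal functions into a cube.

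*Mathematics Subject Classifications:* 62G05, 62C20, 65J20, 41A44

## 1 Introduction

Korostelev (1993) and Donoho (1994) found the exact asymptotic minimax risk, in supremum norm, for a Hölder function observed directly in Gaussian noise. In Donoho's form the answer has three features.

(a) The risk is the worst-case error under deterministic noise of a suitably enlarged level.

(b) A linear estimator attains it.

(c) The normalized loss is asymptotically nonrandom, so the result also gives the shortest confidence band of fixed width.

Donoho asked how far this extends. For deconvolution with a power-law transfer function he stated the upper bound and left its optimality open (his Sect. 8.1). He also proposed the case of nonstationary noise (his Sect. 9.2.2).

Exact sup-norm constants have since been found for density estimation (Korostelev and Nussbaum 1999), anisotropic classes (Bertin 2004) and random designs (Gaïffas 2007). All of these are direct problems. For indirect ones there are sup-norm rates and confidence bands (Bissantz et al. 2007, Lounici and Nickl 2011), and exact constants for pointwise or $L^2$ loss (Klemelä and Tsybakov 2004, Butucea and Tsybakov 2008). We know of no earlier exact sup-norm constant over Hölder classes for a mildly ill-posed problem.

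The difficulty lies in the lower bound. The classical proof uses translates of one extremal function, which have disjoint supports and produce orthogonal signals. For a general operator the extremal function changes from point to point. It need not be concentrated near its point, and the extremal functions of different points may overlap.

This article has three aims.

(A) To show that (b) and (c) hold under only an order-of-magnitude assumption on the operator and a weak decoupling of frequencies. The second assumption cannot be omitted.

(B) To find what replaces (a). Let $\delta_x(w)$ be the smallest deterministic noise level that forces an error $w$ at the point $x$. At white-noise level $\varepsilon$, the risk is asymptotic to the root $w$ of
$$\sum_Q\ \sup_{x\in Q}\ \exp\{-\delta_x(w)^2/2\varepsilon^2\}=1,$$
where $Q$ runs over the resolution cells.

(C) To carry the result over to nonlinear problems, such as the recovery of a potential from a solution of the Schrödinger equation.

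## 2 Preliminaries: optimal recovery from indirect data

Let $D$ be $\mathbb R^d$ or the torus $\mathbb T^d$. Functions on the torus are regarded as periodic, and integrals over frequencies are then sums. Write $\beta=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$, and put
$$[f]_\beta=\max_{|p|=m}\ \sup_{x\ne y}\frac{|\partial^pf(x)-\partial^pf(y)|}{|x-y|^\alpha}.$$
Let $T$ be a partial derivative of order $k$, with $0\le k<\beta$. We wish to recover $Tf$ on a compact set $X\subset D$ of positive lower box dimension, for example a cube or a curve.

The letters $B,c$ denote positive constants that depend only on quantities held fixed. The *spectrum* of $f$ is the support of $\hat f$.

### 2.1 The operators

Let $\kappa$ be a positive nonincreasing function on $(0,\infty)$ with $\kappa(2\lambda)\ge c\,\kappa(\lambda)$ for $\lambda\ge1$. On the torus we also require $\kappa(0)=\kappa(0+)<\infty$. The usual example is $\kappa(\lambda)=(1+\lambda)^{-a}$ with $a\ge0$. Let $\mathscr H$ be the space of real $f$ with
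$$\|f\|_{\mathscr H}^2=\int\kappa(|\xi|)^2|\hat f(\xi)|^2\,d\xi<\infty,$$
and let
$$\mathscr F=\{f\in\mathscr H:\ [f]_\beta\le C\}.$$

We consider linear maps $K$ from $\mathscr H$ into a Hilbert space $\mathbb H$, under two conditions.

**(K1)** $c\|f\|_{\mathscr H}\le\|Kf\|\le B\|f\|_{\mathscr H}$.

**(K2)** For each $\eta>0$ there is a $J$ such that $|\langle Kf,Kg\rangle|\le\eta\|Kf\|\,\|Kg\|$ whenever, for some $\lambda\ge1$, $f$ has spectrum in $|\xi|\le\lambda$ and $g$ has spectrum in $|\xi|\ge J\lambda$.

Condition (K1) is the customary description of a mildly ill-posed problem (Natterer 1984).

To check (K2), identify $\mathscr H$ with $L^2$ through the multiplier $\kappa$. If $K^*K$ is then bounded on a Sobolev space $W^{s,2}$ with $s>0$, the inequality holds with $\eta=BJ^{-s}$. Hence (K2) also holds if $K^*K$ is a norm limit of such operators. This class is closed under sums and products. It contains bounded Fourier multipliers, multiplications by bounded uniformly continuous functions, pseudodifferential operators of order zero, rigid motions and compact operators.

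### 2.2 Recovery at a point

Define
$$E_x^*(t)=\sup\{Tf(x):f\in\mathscr F,\ \|Kf\|\le t\},\qquad
\delta_x(w)=\inf\{\|Kf\|:f\in\mathscr F,\ Tf(x)\ge w\}.$$
The first quantity is the minimax error at $x$ under deterministic noise of norm at most $t$ (Micchelli and Rivlin 1977). The function $E^*_x$ is concave, and $\delta_x$ is convex with $\delta_x(0)=0$.

Fix two even Schwartz functions $\phi,\zeta$ with spectrum in the unit ball. Let $\phi$ be a probability density. Let $0\le\hat\zeta\le1$, with $\hat\zeta=1$ on $|\xi|\le\frac12$. Write $\zeta_b=b^{-d}\zeta(\cdot/b)$, and similarly $\phi_b$. Put
$$\omega(b)=b^{\beta+d/2}\kappa(1/b).$$
For $0<b\le1$, Taylor's formula and the Cauchy–Schwarz inequality give, respectively,
$$\|\partial^p(f-\zeta_b*f)\|_\infty\le Bb^{\beta-|p|}[f]_\beta\qquad(|p|\le m),\tag{2.1}$$
$$\|\partial^p(\zeta_b*f)\|_\infty\le Bb^{\beta-|p|}\|Kf\|/\omega(b)\qquad(\text{each }p).\tag{2.2}$$

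**Lemma 2.1** *Uniformly in $x$ and in small $w>0$, we have $\delta_x(w)\asymp\omega(w^{1/(\beta-k)})$. Moreover $E_x^*(\delta_x(w))=w$.*

*Proof.* Choose $b\asymp w^{1/(\beta-k)}$ so that (2.1), applied to $T$, is at most $w/2$. Then (2.2) gives the lower bound.

For the upper bound, fix a Schwartz function $g$ with spectrum in $1\le|\xi|\le2$, with $Tg(0)>0$ and with small seminorm. Use $b^\beta g((\cdot-x)/b)$, periodized if necessary.

The last assertion follows from $\delta_x(w)>0$ and the fact that $\mathscr F$ is preserved by multiplication by numbers in $[0,1]$. ∎

**Lemma 2.2** *For small $w$ there is a $\psi\in\mathbb H$ with*
$$\sup_{f\in\mathscr F}|\langle\psi,Kf\rangle-Tf(x)|+\delta_x(w)\|\psi\|\le w.\tag{2.3}$$

*Proof.* This is the classical optimal recovery theorem. Put $t=\delta_x(w)$. The function
$$v\mapsto\sup\{Tf(x):f\in\mathscr F,\ \|Kf-v\|\le t\}$$
is concave, equals $w$ at $0$, and is nonnegative on $\|v\|\le t$. It therefore has a supergradient $\psi$ at $0$. Thus $Tf(x)\le w+\langle\psi,Kf+z\rangle$ whenever $f\in\mathscr F$ and $\|z\|\le t$. Minimize over $z$ and use the symmetry of $\mathscr F$. ∎

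### 2.3 Calibration

Put $L=\log(1/\varepsilon)$ and $\bar\varepsilon=\varepsilon\sqrt L$. Let $h$ be the largest reciprocal of an integer with $\omega(h)\le\bar\varepsilon$. Let $\mathscr Q$ be the collection of half-open cubes of the grid $h\mathbb Z^d$ that meet $X$. Then
$$\omega(h)\asymp\bar\varepsilon,\qquad\log(1/h)\asymp\log|\mathscr Q|\asymp L.$$
Define $w_\varepsilon=w_\varepsilon(K)$ by
$$\sum_{Q\in\mathscr Q}\ \sup_{x\in Q\cap X}\ \exp\{-\delta_x(w_\varepsilon)^2/2\varepsilon^2\}=1.\tag{2.4}$$

By convexity and Lemma 2.1, the sum is continuous and strictly decreasing in small $w$. So there is a unique root when $\varepsilon$ is small. At the root, one term is at least $1/|\mathscr Q|$ and one is at most $1/|\mathscr Q|$. Lemma 2.1 therefore gives, uniformly in $x$,
$$\delta_x(w_\varepsilon)\asymp\bar\varepsilon,\qquad w_\varepsilon\asymp h^{\beta-k}.\tag{2.5}$$

Convexity also gives $\delta_x((1+s)w)\ge(1+s)\delta_x(w)$ for $s>0$. Hence
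$$\|K'f\|\le(1+s)\|Kf\|\ \text{ for all }f\quad\Longrightarrow\quad w_\varepsilon(K)\le(1+s)\,w_\varepsilon(K').\tag{2.6}$$

## 3 Statistical estimation in supremum norm

We observe
$$Y(\psi)=\langle\psi,Kf\rangle+\varepsilon W(\psi),\qquad\psi\in\mathbb H,\tag{3.1}$$
where $W$ is standard Gaussian white noise on $\mathbb H$. Estimators may be randomized. Write $\|\cdot\|_X$ for the supremum norm on $X$. Let $\ell\ge0$ be continuous, nondecreasing and of polynomial growth, and put
$$\mathscr M^*(\varepsilon)=\inf_{\hat T}\ \sup_{f\in\mathscr F}\ E\,\ell\big(\|\hat T-Tf\|_X/w_\varepsilon\big).$$

**Theorem A.** *Under (K1) there is a linear estimator $\hat T$ with*
$$\limsup_{\varepsilon\to0}\ \sup_{f\in\mathscr F}\ E\,\ell\big(\|\hat T-Tf\|_X/w_\varepsilon\big)\le\ell(1).$$

**Theorem B.** *Under (K1) and (K2), for every $s>0$,*
$$\sup_{\hat T}\ \inf_{f\in\mathscr F}\ P\{\|\hat T-Tf\|_X<(1-s)w_\varepsilon\}\to0.$$
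*Consequently $\mathscr M^*(\varepsilon)\to\ell(1)$, and the linear estimator of Theorem A is asymptotically minimax.*

In terms of confidence bands, half-width $(1+s)w_\varepsilon$ allows uniform coverage tending to one. For every band of half-width $(1-s)w_\varepsilon$, the worst-case coverage tends to zero.

## 4 An upper bound via pointwise recovery

This section proves Theorem A.

### 4.1 Estimation on a net

Let $X'$ be a maximal $h/L$-separated subset of $X$. For $x\in X'$, take $\psi_x$ from Lemma 2.2 with $w=w_\varepsilon$, and set $\hat T(x)=Y(\psi_x)$. Write
$$u_x=\delta_x(w_\varepsilon)/\varepsilon,\qquad W(\psi_x)=\|\psi_x\|Z_x,$$
with $Z_x$ standard normal. By (2.3),
$$|\hat T(x)-Tf(x)|\le w_\varepsilon+\varepsilon\|\psi_x\|(|Z_x|-u_x)\le w_\varepsilon\max(1,|Z_x|/u_x).\tag{4.1}$$

Each cube contains at most $BL^d$ points of $X'$, and $u_x^2\ge cL$ by (2.5). So (2.4) gives, for all $s>0$,
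$$P\Big\{\max_{X'}|Z_x|/u_x>1+s\Big\}\le2\sum_{X'}e^{-(1+s)^2u_x^2/2}\le BL^de^{-csL}.\tag{4.2}$$

### 4.2 Interpolation

By (2.2) there are vectors $\psi_x^0$ in the range of $K$ with $\langle\psi^0_x,Kf\rangle=T(\zeta_h*f)(x)$. They are smooth in $x$, and
$$\|\partial_x^p\psi_x^0\|\le Bh^{\beta-k-|p|}/\bar\varepsilon.$$
For $x\in X$, let $x'$ be a nearest point of $X'$ and put
$$\hat T(x)=Y(\psi_{x'}+\psi_x^0-\psi^0_{x'}).\tag{4.3}$$
The error at $x$ equals the error at $x'$ plus the increment, from $x'$ to $x$, of the field
$$T(\zeta_h*f-f)+\varepsilon W(\psi^0_\cdot).$$

The first term has increment at most $Bh^{\beta-k}L^{-\alpha}$. This follows from (2.1) if $k<m$, and from the Hölder condition if $k=m$.

For the second term, use Sobolev's inequality on a ball of radius $O(h)$. It bounds $h\sup|\nabla_x\,\varepsilon W(\psi_x^0)|$ by a Gaussian seminorm whose root mean square is $O(h^{\beta-k}L^{-1/2})$. The maximum of $O(h^{-d})$ such seminorms, divided by $h^{\beta-k}$, has bounded moments of every order. The increment over distance $h/L$ is smaller by a factor $L$.

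Together with (4.1) and (4.2), this gives
$$\|\hat T-Tf\|_X\le(1+\xi_\varepsilon)w_\varepsilon,$$
where $\xi_\varepsilon\ge0$ does not depend on $f$ and all its moments tend to zero. This proves Theorem A. ∎

Two facts will be needed later. The bounds depend on $K$ only through the constants in (K1). The weight vectors in (4.3) have norm $O(w_\varepsilon/\bar\varepsilon)$.

## 5 Lower bounds via oblique hypercubes

This section proves Theorem B. We first show that the edge lengths alone can make a cube statistically hard. We then build a cube from the extremal functions of Sect. 2.2.

### 5.1 Cubes without orthogonality

**Proposition 5.1** *Fix $0<\eta<2$. Let $\Theta\subset\{\pm1\}^N$ contain a fraction at least $1-1/N$ of all vertices. Let $\mu_\theta\in\mathbb H$, $\theta\in\Theta$, be any vectors such that*
$$\|\mu_\theta-\mu_{\theta'}\|\le2\sqrt{(2-\eta)\log N}$$
*whenever $\theta,\theta'\in\Theta$ differ in one coordinate. If $Y=\mu_\theta+W$ is observed, then*
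$$\sup_{\hat\theta}\ \min_{\theta\in\Theta}\ P_\theta\{\hat\theta=\theta\}\to0\qquad(N\to\infty),$$
*uniformly over such families.*

*Proof.* Suppose that for arbitrarily large $N$ some rule has success probability at least $c>0$ at every $\theta\in\Theta$. By sufficiency we may assume that $\mathbb H$ is finite-dimensional. Put $\mu_\theta=0$ off $\Theta$.

Choose $\rho<1$ with $(2-\eta)/\rho^2\le2-\eta/2$, and write
$$Y=Y'+\sqrt{1-\rho^2}\,W'',\qquad Y'=\mu_\theta+\rho W',$$
with independent standard noises $W',W''$. Let $\theta$ be uniform on the whole cube. We bound the conditional entropy $\operatorname{Ent}(\theta\mid Y')$ from both sides.

*From above.* Put $\pi_\theta(y)=P\{\hat\theta(y+\sqrt{1-\rho^2}\,W'')=\theta\}$. Then $\sum_\theta\pi_\theta(y)\le1$. A change of measure and Cauchy–Schwarz give
$$\pi_\theta(y_1)^2\le\pi_\theta(y_2)\exp\{\|y_1-y_2\|^2/(1-\rho^2)\}.\tag{5.1}$$

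For $\theta\in\Theta$, the set $\{\pi_\theta\ge c/2\}$ contains $Y'$ with $P_\theta$-probability at least $c/2$. By Gaussian concentration, for large $N$, $Y'$ lies within $2\sqrt{\log N}$ of this set with probability at least $1-1/N$. In that case (5.1) gives $\pi_\theta(Y')\ge N^{-B}$.

So the list $\{\vartheta:\pi_\vartheta(Y')\ge N^{-B}\}$ has at most $N^B$ members, and it misses $\theta$ with probability at most $2/N$. Conditioning on whether it misses,
$$\operatorname{Ent}(\theta\mid Y')\le\log2+B\log N+(2/N)N\log2.\tag{5.2}$$

*From below.* Let $\theta_{-i}$ denote the coordinates other than $\theta_i$. By the chain rule,
$$\operatorname{Ent}(\theta\mid Y')\ge\sum_i\operatorname{Ent}(\theta_i\mid Y',\theta_{-i}).$$
With probability at least $1-2/N$, both completions of $\theta_{-i}$ lie in $\Theta$. The Bayes error for $\theta_i$ is then at least $P\{Z>\sqrt{(2-\eta/2)\log N}\}$, where $Z$ is standard normal.

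The conditional entropy of a bit is at least its Bayes error. Hence $\operatorname{Ent}(\theta\mid Y')\ge N^{\eta/5}$ for large $N$. This contradicts (5.2). ∎

### 5.2 Renormalization and band limitation

Write $f=h^\beta F(\cdot/h)$, with $F$ defined on $h^{-1}D$, and put $K_hF=Kf/\bar\varepsilon$. Then $[F]_\beta=[f]_\beta$, and
$$\|K_hF\|^2\asymp\int\frac{\kappa(|\xi|/h)^2}{\kappa(1/h)^2}\,|\hat F(\xi)|^2\,d\xi.\tag{5.3}$$

Let $V_\Lambda$ be the space of real $L^2$ functions with spectrum in $1/\Lambda\le|\xi|\le\Lambda$. For fixed $\Lambda$ and small $\varepsilon$, every $F\in V_\Lambda$ satisfies
$$\|K_hF\|\asymp\|F\|_2,\qquad\sum_Q\sup_Q F^2\le B\|F\|_2^2,\qquad\|\partial^pF\|_\infty\le B\|F\|_\infty.\tag{5.4}$$
Here $Q$ runs over the unit lattice cubes. The last two inequalities are those of Plancherel–Pólya and Bernstein.

**Lemma 5.2** *Given $M,\eta>0$, there is a $\Lambda$ with the following property for small $\varepsilon$. If $[F]_\beta\le C$ and $\|K_hF\|\le M$, then some $F'\in V_\Lambda$ satisfies*
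$$[F']_\beta\le C+\eta,\qquad\|TF'-TF\|_\infty\le\eta,\qquad\|K_hF'\|\le\|K_hF\|+\eta.$$

*Proof.* Let $J$ be a large integer, and consider the bands $J^{2j-1}<|\xi|\le J^{2j+1}$. One band with $1\le j\le J$ carries at most a fraction $1/J$ of the integral in (5.3). So does one with $-J\le j\le-1$. Denote the corresponding values of $J^{2j}$ by $\mu$ and $\nu$. Put
$$F'=\phi_{1/\mu}*(F-\zeta_{1/\nu}*F).$$
This function belongs to $V_\Lambda$ with $\Lambda=2J^{2J}$.

By (2.2), the derivatives of $\zeta_{1/\nu}*F$ of order at most $m+1$ are $O(\nu^{d/2})$. Convolution with a probability density does not increase $[\cdot]_\beta$. This gives the first inequality for large $J$.

By (2.1) and (2.2), the derivatives of $F$ of order at most $m$ are bounded. So $TF$ is $\alpha$-Hölder with bounded constant, and $\|TF'-TF\|_\infty=O(\mu^{-\alpha}+\nu^{d/2})$. This gives the second inequality.

For the third, let $F_-,F_0,F_+$ be the parts of $F$ with frequencies in
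$$|\xi|\le\nu/J,\qquad J\nu<|\xi|\le\mu/J,\qquad|\xi|>J\mu.$$
By the choice of the two bands, both $F-F_--F_0-F_+$ and $F'-F_0$ have $K_h$-norm $O(J^{-1/2})$. By (K2), for large $J$,
$$\langle K_hF,K_hF_0\rangle\ge\|K_hF_0\|^2-\tfrac\eta2\|K_hF_0\|.$$
Hence $\|K_hF_0\|\le\|K_hF\|+\eta/2$, and the claim follows. ∎

This is the only use of (K2) in the proof of Theorem B.

### 5.3 Removing the common part

Extremal functions for different points may share a component, which would accumulate when they are added. The next lemma removes it at no asymptotic cost.

**Lemma 5.3** *Fix $\Lambda$ and $M$, let $\varepsilon$ be small, and let $n\to\infty$. Let $F_1,\dots,F_n\in V_\Lambda$ satisfy $\|F_i\|_2\le M$. Let $y_1,\dots,y_n$ lie in distinct unit lattice cubes. Then there are $G_i\in V_{2\Lambda}$ with $\|G_i\|_2\le M$ such that*
$$\sum_i\langle G_i,v\rangle^2\le n^{o(1)}\|v\|_2^2\qquad(v\in L^2),\tag{5.5}$$
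*and such that, for all but $o(n)$ indices,*
$$[G_i]_\beta\le[F_i]_\beta+o(1),\qquad TG_i(y_i)=TF_i(y_i)+o(1),\qquad\|K_hG_i\|\le\|K_hF_i\|+o(1).\tag{5.6}$$

*Proof.* *A spectral gap.* The operator $\Sigma v=\sum_i\langle F_i,v\rangle F_i$ on $V_\Lambda$ has trace at most $M^2n$. Let $\lambda_l$ be its nonzero eigenvalues and $v_l$ orthonormal eigenfunctions.

Put $R=\lfloor(\log n)^{1/3}\rfloor$. In one of the intervals $(e^{(j-1)R},e^{jR}]$, $1\le j\le R$, the eigenvalues have sum at most $M^2n/R$. Write this interval as $(e^{-R}\lambda,\lambda]$. Then $e^R\le\lambda\le e^{R^2}=n^{o(1)}$.

Let $\Pi$ project onto the eigenfunctions with $\lambda_l>\lambda$. Its rank is at most $M^2n/\lambda$.

*A cutoff.* Call a unit cube heavy if $\sum_{\lambda_l>\lambda}v_l^2$ exceeds $1/R$ somewhere on it. By (5.4) there are at most $BRn/\lambda$ heavy cubes. Let $\Omega$ be their $R^2$-neighbourhood, so that
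$$|\Omega|\le BR^{2d+1}n/\lambda=o(n).$$
Put
$$\chi=1-\phi_R*1_\Omega,\qquad G_i=\chi\cdot(F_i-\Pi F_i).$$

We have $0\le\chi\le1$, and $\chi=o(1)$ on heavy cubes. The spectrum of $\chi$ lies in $|\xi|\le1/R$, and its derivatives of positive order are $O(1/R)$. Thus $G_i\in V_{2\Lambda}$ for large $n$, and $\|G_i\|_2\le M$. Also
$$\sum_i\langle G_i,v\rangle^2=\sum_i\langle F_i-\Pi F_i,\chi v\rangle^2\le\lambda\|v\|_2^2,$$
which is (5.5).

*Smoothness and height.* Off the heavy cubes $|\Pi F_i|\le MR^{-1/2}$, and everywhere $|\Pi F_i|\le B$. So $\|\chi\Pi F_i\|_\infty=o(1)$. By Bernstein's inequality the same holds for its derivatives. Leibniz' rule now gives
$$[G_i]_\beta\le[F_i]_\beta+o(1),\qquad TG_i(y_i)=\chi(y_i)TF_i(y_i)+o(1).$$
Since $\sum_i(1-\chi(y_i))\le B|\Omega|=o(n)$, the first two relations in (5.6) follow.

*Signal strength.* Define a bounded operator $\Gamma$ on $V_{2\Lambda}$ by $\langle\Gamma u,v\rangle=\langle K_hu,K_hv\rangle$. Then
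$$\|K_hF_i\|^2\ge\|K_hG_i\|^2+2\langle\Gamma G_i,F_i-G_i\rangle.$$
Since $F_i-G_i=\Pi F_i+(1-\chi)(F_i-\Pi F_i)$,
$$|\langle\Gamma G_i,F_i-G_i\rangle|\le M\big(\|\Pi\Gamma G_i\|_2+\|(1-\chi)\Gamma G_i\|_2\big).\tag{5.7}$$

Let $S$ be either $\Pi\Gamma\chi$ or $(1-\chi)\Gamma\chi$, acting on $V_\Lambda$. Point evaluations are bounded on $V_{2\Lambda}$. So multiplication by $1-\chi$ on that space has squared Hilbert–Schmidt norm at most $B\int(1-\chi)^2\le B|\Omega|$. In both cases, therefore,
$$\|S\|\le B,\qquad\|S\|_{HS}^2\le BR^{2d+1}n/\lambda.$$
Splitting the eigenvalues at $e^{-R}\lambda$, we obtain
$$\sum_i\|S(F_i-\Pi F_i)\|_2^2=\sum_{\lambda_l\le\lambda}\lambda_l\|Sv_l\|_2^2\le e^{-R}\lambda\|S\|_{HS}^2+\|S\|^2\frac{M^2n}R=o(n).$$
Thus (5.7) is $o(1)$ for all but $o(n)$ indices. ∎

### 5.4 Superposition

The functions $G_i$ still have tails. We show that, after thinning, the tails cancel for almost all choices of signs.

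**Lemma 5.4** *Fix $\Lambda,M,C',c>0$. Let $G_1,\dots,G_n\in V_\Lambda$ satisfy (5.5), together with $\|G_i\|_2\le M$, $[G_i]_\beta\le C'$ and $TG_i(y_i)\ge c$. Then there are a set $I$ of $n^{1-o(1)}$ indices and a set $\Theta\subset\{\pm1\}^I$ of relative size at least $1-1/n$ with the following property. Uniformly for $\theta\in\Theta$ and $i\in I$, the function $G_\theta=\sum_{j\in I}\theta_jG_j$ satisfies*
$$\|G_\theta\|_\infty\le B,\qquad[G_\theta]_\beta\le C'+o(1),\qquad TG_\theta(y_i)=\theta_iTG_i(y_i)+o(1).$$

*Proof.* Let $B_0$ bound the derivatives of order at most $m$ of all the $G_i$. Fix $R$ with $C'R^\alpha\ge2B_0+2$.

For each lattice point $z$, let $U_z$ be the ball of radius $R+\sqrt d$ about $z$. Let $\|\cdot\|_z$ be a Hilbertian Sobolev norm on $U_z$, of order high enough to control the $C^{m+1}$ norm. Put $a_{iz}=\|G_i\|_z^2$. Evaluation of a derivative at a point is a bounded functional on $V_\Lambda$, so (5.5) applies to it. Hence
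$$\sum_za_{iz}\le B,\qquad\sum_ia_{iz}\le b,\qquad\text{where }1\le b=n^{o(1)}.$$

*First selection.* Write $l=\log n$, and call $a_{iz}$ large if it exceeds $l^{-4}$. Join two indices if they have large entries at a common $z$. This graph has degree at most $Bbl^8$. So it has an independent set $I_0$ of size $n^{1-o(1)}$.

*Second selection.* Form $I$ by keeping each member of $I_0$ independently with probability $l^{-4}/b$. Let $s_z$ be the sum of the entries $a_{iz}$, $i\in I$, that are not large. Then $E\exp(l^4s_z)\le e^2$, so
$$P\{s_z>l^{-2}\}\le e^{2-l^2}.$$
At most $Bnl^2$ points $z$ have $\sum_ia_{iz}>l^{-2}$. We can therefore fix $I$, of size $n^{1-o(1)}$, with $s_z\le l^{-2}$ for every $z$.

*Signs.* At each $z$, at most one index in $I$ has a large entry. Let $G_{\theta,z}$ be $G_\theta$ with that term, if any, removed. Hoeffding's inequality in Hilbert space (Pinelis 1994) states that, for independent random signs,
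$$P\{\|G_{\theta,z}\|_z>t\}\le2\exp(-t^2/2s_z).$$
Take $t=l^{-1/4}$. The function $s^{-1}e^{-t^2/2s}$ increases on $(0,l^{-2}]$. So the sum of these probabilities is at most
$$2l^2e^{-l^{3/2}/2}\sum_zs_z\le1/n$$
for large $n$. Let $\Theta$ be the set of $\theta$ for which none of these events occurs.

For $\theta\in\Theta$, on every $U_z$, the function $G_\theta$ differs by $o(1)$ in $C^{m+1}$ from zero or from a single term $\theta_iG_i$. If $y_i\in U_z$ and $i\in I$, that term is the $i$-th, because $TG_i(y_i)\ge c$. This gives the first and third assertions.

Two points at distance at most $R$ lie in a common $U_z$, so their Hölder quotient is at most $C'+o(1)$. For more distant points it is at most $(2B_0+2)/R^\alpha\le C'$. ∎

### 5.5 A hardest cubical subproblem

By (2.4) and (2.5), we can choose $x_Q\in Q\cap X$ and $f_Q\in\mathscr F$ with $Tf_Q(x_Q)=w_\varepsilon$, such that the numbers $u_Q=\|Kf_Q\|/\varepsilon$ satisfy
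$$u_Q^2\asymp L,\qquad\sum_Qe^{-u_Q^2/2}\ge\tfrac12.$$

Group the cubes by the value of $\lceil u_Q^2\rceil$. There are $O(L)$ groups, so one of them contributes at least $c/L$ to the sum. If it has $n$ members, then on this group
$$u_Q^2\le2\log n+O(\log L).$$
In particular $\log n\asymp L$.

Renormalize the functions of this group as in Sect. 5.2. We obtain functions $F_i$ and points $y_i=x_i/h$ with
$$[F_i]_\beta\le C,\qquad TF_i(y_i)=v,\qquad\|K_hF_i\|\le\varrho+o(1),$$
where $v=w_\varepsilon/h^{\beta-k}\asymp1$ and $\varrho=\sqrt{2\log n/L}\asymp1$.

Fix a small $\eta>0$ and apply Lemmas 5.2, 5.3 and 5.4 in turn. The $L^2$ bounds needed in Lemma 5.3 come from (5.4). We obtain $N=n^{1-o(1)}$ functions $G_i$, and a set $\Theta$ of relative size at least $1-1/N$, such that for $\theta\in\Theta$
$$[G_\theta]_\beta\le C+3\eta,\qquad\theta_iTG_\theta(y_i)\ge v-2\eta,\qquad\|K_hG_i\|\le\varrho+2\eta.$$

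Given $0<s<\frac12$, put $f_\theta=(1-s)h^\beta G_\theta(\cdot/h)$. Take $\eta$ small in terms of $s$. Then for small $\varepsilon$ and all $\theta\in\Theta$,
$$[f_\theta]_\beta\le(1-s/2)C,\qquad\theta_iTf_\theta(x_i)\ge(1-2s)w_\varepsilon.\tag{5.8}$$
For neighbouring vertices,
$$\|Kf_\theta-Kf_{\theta'}\|\le2(1-s/2)\,\varepsilon\sqrt{2\log N}.\tag{5.9}$$
For later use, note also that $\|\partial^pf_\theta\|_\infty\le Bh^{\beta-|p|}$.

By (5.8), $f_\theta\in\mathscr F$. If $\|\hat T-Tf_\theta\|_X<(1-2s)w_\varepsilon$, then the rule $\hat\theta_i=\operatorname{sign}\hat T(x_i)$ recovers $\theta$ exactly. By (5.9) and Proposition 5.1, the minimum over $\Theta$ of the probability of exact recovery tends to zero, uniformly in $\hat T$. As $s$ is arbitrary, Theorem B follows. ∎

## 6 Deconvolution and other linear problems

The asymptotics of $w_\varepsilon$ depend only on the action of $K$ at high frequencies.

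**Lemma 6.1** *Let $K,K'$ satisfy (K1) and (K2), with weights that agree on $[1,\infty)$. Suppose that $\|K'f\|\le(1+o(1))\|Kf\|$ as $\lambda\to\infty$, uniformly over $f$ with spectrum in $|\xi|\ge\lambda$. Then $w_\varepsilon(K)\le(1+o(1))\,w_\varepsilon(K')$.*

*Proof.* Fix $s>0$ and put $w=w_\varepsilon(K)$. Apply Lemma 5.2, with small $\eta$, to a near-minimizer for $\delta_x(w)$, and multiply the result by $1-s$. This shows that $\delta_x((1-2s)w;K')\le\delta_x(w;K)$ for all $x$ and small $\varepsilon$. Now use (2.4). ∎

### 6.1 Convolution operators

Write $|\nabla|^{-a}$ for the Fourier multiplier $|\xi|^{-a}$, and put
$$A_*=\sup\{Tg(0):\ [g]_\beta\le1,\ \||\nabla|^{-a}g\|_{L^2(\mathbb R^d)}\le1\},$$
$$\gamma=\frac2{2\beta+2a+d},\qquad r=(\beta-k)\gamma.$$

**Theorem C.** *Let $X=[0,1]^d$, and let $K$ be a convolution operator with $|\hat K(\xi)|\asymp\kappa(|\xi|)$. No continuity of $\hat K$ is needed. Then Theorems A and B apply, and*
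$$w_\varepsilon\sim E_0^*\big(\varepsilon\sqrt{2d\log(1/h)}\big).$$
*If moreover $|\hat K(\xi)|\sim|\xi|^{-a}$ at infinity, then*
$$w_\varepsilon\sim A_*\,C^{1-r}\big(2d\gamma\,\varepsilon^2\log(1/\varepsilon)\big)^{r/2}.\tag{6.1}$$

*Proof.* Condition (K2) holds because disjoint spectra give orthogonal signals. Since $\delta_x$ does not depend on $x$, equation (2.4) says that $w_\varepsilon=E_0^*(\varepsilon\sqrt{2\log|\mathscr Q|})$. Concavity of $E^*_0$ gives the first assertion.

For the second we may take $\kappa(\lambda)=\lambda^{-a}$ for $\lambda\ge1$, so that $\log(1/h)\sim\gamma L$. For the operator $|\nabla|^{-a}$ on $\mathbb R^d$, the substitution $f=Cb^\beta g(\cdot/b)$ gives $E_0^*(t)=A_*C^{1-r}t^r$ exactly. Lemma 6.1, applied in both directions, proves (6.1) on $\mathbb R^d$.

For the torus, Lemma 5.2 reduces both the periodic and the Euclidean problem to $V_\Lambda$. A bounded sequence of renormalized periodic competitors has a subsequence converging locally, with all derivatives. By Fatou's lemma its limit is a competitor on $\mathbb R^d$. Conversely, a competitor on $\mathbb R^d$ can be approximated in $L^2$, and hence with all derivatives, by Schwartz functions in $V_{2\Lambda}$. These can be periodized. So the two values are asymptotically equal. ∎

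Theorem C answers Donoho's question. His class on the line does not impose $f\in\mathscr H$, but a lower bound for our smaller class holds for his as well. The exponent printed in his Sect. 8.1 agrees with $r$ if $\beta$ there is read as the smoothness of $K*f$.

The norm of the Radon transform of $f$ is a constant multiple of $\||\nabla|^{-(d-1)/2}f\|_2$. So (6.1), with $\varepsilon$ rescaled, also gives the exact risk in tomography on $\mathbb R^d$.

### 6.2 Nonstationary noise

Let $Kf=(K_0*f)/\sigma$, where $K_0$ is as in Theorem C and $\hat K_0(\xi)\sim|\xi|^{-a}$. Let $\sigma$ be uniformly continuous and bounded away from zero, and let it attain its maximum in $X=[0,1]^d$. Then (6.1) holds with $\varepsilon\max\sigma$ in place of $\varepsilon$.

Indeed, $\delta_x(w;K)\ge\delta_x(w;K_0)/\max\sigma$ for all $x$. The rescaled Schwartz competitors of the last proof give near equality on a small fixed neighbourhood of a maximum point. That neighbourhood meets at least $ch^{-d}$ cubes of $\mathscr Q$. In particular, the constant is the same whether or not the maximum point is unique.

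### 6.3 A problem where the single calibration fails

Let $x^*$ be the reflection of $x$ in the hyperplane $x_1=0$. Observe an image together with its ghost:
$$Kf(x)=f(x)-\tau f(x^*),\qquad0<\tau<1.$$
Take $D=\mathbb R^d$, $X=[-1,1]^d$, $k=0$ and $\beta\le1$. For direct observations the extremal function at $x$ is $g=(w-C|\cdot-x|^\beta)_+$.

For all $x$ we have $\delta_x(w)\ge(1-\tau)\|g\|_2$, with equality on the hyperplane.

Suppose now that the support of $g$ misses the hyperplane. Every competitor dominates $g$ on that support, and
$$(u-\tau v)^2+(v-\tau u)^2\ge\frac{(1-\tau^2)^2}{1+\tau^2}\,u^2,$$
with equality at $v=2\tau u/(1+\tau^2)$. The function $g+2\tau(1+\tau^2)^{-1}g(\cdot^*)$ is admissible. Hence
$$\delta_x(w)=(1-\tau^2)(1+\tau^2)^{-1/2}\|g\|_2.$$

This second case covers all cubes except the order of $h^{1-d}$ that lie near the hyperplane. By (2.4), formula (6.1) holds with $a=0$ and with the factor $d$ in $2d\gamma$ replaced by
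$$\max\Big\{\frac{d(1+\tau^2)}{(1-\tau^2)^2},\ \frac{d-1}{(1-\tau)^2}\Big\}.$$
Global optimal recovery at Donoho's noise level would give the strictly larger factor $d/(1-\tau)^2$. So the pointwise calibration (2.4) is needed even when $X$ is a cube.

## 7 Nonlinear inverse problems

Let $D=\mathbb T^d$, fix $c_0<c_1$, and put
$$\mathscr F_0=\{f\in\mathscr F:\ c_0\le f\le c_1\}.$$
We observe $Y=\mathscr G(f)+\varepsilon W$, where $\mathscr G:\mathscr F_0\to\mathbb H$. Suppose that there are linear operators $K_f$ such that the following hold for all $f,g,g'\in\mathscr F_0$.

**(N1)** Each $K_f$ satisfies (K2), and satisfies (K1) with constants independent of $f$. Also $\|K_f-K_g\|\le B\|f-g\|_\infty$.

**(N2)** $\|\mathscr G(g)-\mathscr G(g')-K_f(g-g')\|\le B(\|g-f\|_\infty+\|g'-f\|_\infty)\,\|g-g'\|_{\mathscr H}$.

**(N3)** $\|g-g'\|_{\mathscr H}\le B\|\mathscr G(g)-\mathscr G(g')\|$.

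Condition (N2) is of the tangential cone type (Hanke et al. 1995).

**Theorem D.** *Assume (N1)–(N3), and let $\beta>d$ be non-integer. Put $\bar w_\varepsilon=\sup_{f\in\mathscr F_0}w_\varepsilon(K_f)$. For bounded $\ell$,*
$$\inf_{\hat T}\ \sup_{f\in\mathscr F_0}\ E\,\ell\big(\|\hat T-Tf\|_X/\bar w_\varepsilon\big)\to\ell(1).$$

*Proof of the lower bound.* The set $\mathscr F_0$ is compact in supremum norm. The smooth functions $f_0$ with $[f_0]_\beta<C$ and $c_0<f_0<c_1$ are dense in it. By (N1) and (2.6), given $s>0$, there is a finite set of such functions with $\max w_\varepsilon(K_{f_0})\ge(1-s)\bar w_\varepsilon$ for all small $\varepsilon$. So it suffices to treat one $f_0$.

Construct $f_\theta$ as in Sect. 5.5 for the operator $K_{f_0}$. Since $\alpha<1$, the Hölder quotient of $f_0$ is at most $sC/2$ below some fixed distance. Above that distance the quotient of $f_\theta$ is $O(h^\alpha)$. Together with (5.8) and $\|f_\theta\|_\infty=O(h^\beta)$, this shows that $f_0+f_\theta\in\mathscr F_0$ for $\theta\in\Theta$ and small $\varepsilon$.

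By (N2), the vectors $\mathscr G(f_0+f_\theta)$ satisfy (5.9) up to a factor $1+O(h^\beta)$. Proposition 5.1 does not require linearity in $\theta$, so the argument of Sect. 5.5 applies to $\hat T-Tf_0$.

*Proof of the upper bound.* Let $W'$ be an independent white noise. The observations
$$Y_1=Y+\varepsilon LW',\qquad Y_2=Y-\varepsilon L^{-1}W'$$
are independent, with noise levels $O(\varepsilon L)$ and $(1+o(1))\varepsilon$.

By (2.1), $\|f-\zeta_h*f\|_{\mathscr H}\le B\bar\varepsilon h^{-d/2}$. The functions $\zeta_h*f$ lie in a bounded set of dimension $O(h^{-d})$. Hence $\mathscr F_0$ has a net of $\mathscr H$-radius $B\bar\varepsilon h^{-d/2}$ whose cardinality has logarithm at most $BLh^{-d}$.

Let $\tilde f$ maximize the likelihood of $Y_1$ over this net. The map $\mathscr G$ is bi-Lipschitz by (N1)–(N3). Compare each net point with the one nearest to $f$, and apply the Gaussian tail bound and a union bound. With probability tending uniformly to one,
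$$\|\tilde f-f\|_{\mathscr H}\le BL\bar\varepsilon h^{-d/2}.$$
On this event, (2.1) and (2.2) with $b=h^{\beta/(\beta+d/2)}$ give
$$\|\tilde f-f\|_\infty\le B(b^\beta+Lh^\beta b^{-d/2})\le BLh^{2d/3}.$$

By (N2), the corrected data $Y_2-\mathscr G(\tilde f)+K_{\tilde f}\tilde f$ then follow model (3.1) for the operator $K_{\tilde f}$, up to a shift of norm $O(L^2\bar\varepsilon h^{d/6})=o(\varepsilon)$.

Conditionally on $Y_1$, apply the estimator (4.3) for $K_{\tilde f}$ to these data. By the remarks ending Sect. 4, the shift changes it by $o(\bar w_\varepsilon)$. The slightly larger noise level changes its error bound by a factor $1+o(1)$. Its error is therefore at most $(1+o_P(1))\bar w_\varepsilon$, uniformly in $f$. ∎

**Example: the Schrödinger equation.** Let $c_0>0$, and let $\mathscr G(f)=u_f\in L^2$ solve
$$(-\Delta+f)u_f=1\quad\text{on }\mathbb T^d.$$
This is a periodic form of the problem studied by Nickl (2020). Take $\kappa(\lambda)=(1+\lambda^2)^{-1}$, so that $\mathscr H=W^{-2,2}$. We have
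$$u_g-u_{g'}=-(-\Delta+g)^{-1}\big((g-g')u_{g'}\big),$$
and we put $K_fv=-(-\Delta+f)^{-1}(vu_f)$.

The maximum principle gives $u_f\ge1/c_1$. By elliptic regularity, $u_f$ is bounded in $W^{2,q}$ for each finite $q$, and depends on $f\in L^\infty$ in a Lipschitz way. For large $q$ it follows that $u_f$ and $1/u_f$ are uniformly bounded multipliers of $W^{\pm2,2}$. The operators $(-\Delta+f)^{-1}:W^{-2,2}\to L^2$ are uniform isomorphisms, again Lipschitz in $f$. This gives (N1)–(N3), apart from (K2).

The product rule gives
$$K_f(-\Delta+c_1)\varphi=-u_f\varphi-(-\Delta+f)^{-1}\big[2\operatorname{div}(\varphi\nabla u_f)-\varphi\Delta u_f+(c_1-f)u_f\varphi\big].$$
The last term is a compact operator on $L^2$, so (K2) holds.

For the constant potential $c_1$ we have $u_{c_1}=1/c_1$. Since $u_f\ge1/c_1$, the last display and Lemma 6.1 give $w_\varepsilon(K_f)\le(1+o(1))w_\varepsilon(K_{c_1})$. This is uniform in $f$ by compactness and (2.6). Finally, $K_{c_1}$ is a convolution operator. Theorem C, with $a=2$, yields
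$$\bar w_\varepsilon\sim A_*\,C^{1-r}\Big(\frac{4d\,c_1^2\,\varepsilon^2\log(1/\varepsilon)}{2\beta+4+d}\Big)^{r/2},\qquad r=\frac{2\beta-2k}{2\beta+4+d}.$$

## 8 Discussion

### 8.1 Comparison to earlier work

The upper bound follows Donoho's use of optimal recovery, with the noise level calibrated separately at each point. The renormalization in Theorem C goes back to Donoho and Low (1992), and the upper bound in Theorem D is a one-step correction in Le Cam's manner.

The main contribution is Theorem B. For orthogonal edges and $\Theta$ equal to the whole cube, Proposition 5.1 is Korostelev's lemma. Passing from a weak decoder to a reliable list is the blowing-up method of Ahlswede, Gács and Körner (1976) and Ahlswede and Dueck (1976). Liu, van Handel and Verdú (2019) developed a version based on smoothing. Here the list is played against the conditional entropies of single coordinates.

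Lemmas 5.2 and 5.3 use pigeonhole arguments of the kind familiar from concentration-compactness (Lions 1984). The random selection in Lemma 5.4 is in the spirit of Bourgain and Tzafriri (1987).

### 8.2 Directions for improvement

Condition (K1) excludes exponentially ill-posed problems, transfer functions with zeros, and data confined to a domain with boundary. We make no claim about these. The Appendix shows that Theorem B is false without (K2), and we do not know the exact risk in that case.

The restriction $\beta>d$ in Theorem D enters only in the upper bound. As for direct observations, the constant $A_*$ is the value of a convex problem, for which we have no closed form in general.

## Appendix: condition (K2) cannot be omitted

**Proposition.** *Let $D=X=\mathbb T$, $\beta=C=1$, $k=0$ and $\kappa\equiv1$. There are an operator satisfying (K1) and a sequence $\varepsilon\to0$ along which some estimator has error at most $0.95\,w_\varepsilon$, with probability tending to one uniformly over $\mathscr F$.*

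*Proof.* Let $N$ run through integers growing so fast that all the frequency bands below are disjoint. Put
$$g=(1/N-|x|)_+,\qquad\varepsilon=\|g\|_2/\sqrt{2\log N},\qquad M=\lceil N^{1.49}\rceil.$$
Write $e_n(x)=e^{2\pi inx}$. Let $P_N$ project onto the frequencies $N^{0.99}\le|n|\le N^{1.01}$. For positive $n$ in this band, let $U_N$ send $e_{\pm n}$ to $s_ne_{\pm(n+M)}$, where $s_n=\pm1$. Let $U_N$ annihilate all other frequencies.

By Salem and Zygmund (1954), the signs can be chosen so that
$$\Big\|\sum s_n\hat g(n)e_n\Big\|_\infty\le B\|g\|_2\sqrt{\log N}.$$
Since $\|g\|_2\asymp N^{-3/2}$, for every translate $g_x$ the function $U_Ng_x$ has supremum $o(1/N)$ and Lipschitz constant $o(1)$.

Put $P=\sum P_N$ and $U=\sum U_N$. For a large constant $A$, define
$$Kf=\big(f,\ A(Pf-AU^*f)\big)\in L^2\oplus L^2.$$
This operator satisfies (K1).

*The value of $w_\varepsilon$.* We have $\|g-P_Ng\|_2=o(\|g\|_2)$. So $f=g_x+A^{-1}U_Ng_x$ satisfies $\|Kf\|\le(1+1/A+o(1))\|g\|_2$. Its height at $x$ is $(1+o(1))/N$, and its Lipschitz constant is $1+o(1)$. By (2.4), $w_\varepsilon\ge(1-2/A)/N$ for large $N$.

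*Two estimators.* Let $\hat f_0$ be the first channel convolved with $g/\int g$. Its bias is at most $1/(3N)$, and its standard deviation is $2/(3N\sqrt{2\log N})$. On any nonrandom union of $O(N^t)$ intervals of length $1/N$, its error is therefore at most
$$\big(\tfrac13+\tfrac23\sqrt t+o_P(1)\big)/N.\tag{A.1}$$

To form $\hat f_1$, take the frequencies below $N^{0.99}$ from the first channel, and the band of $P_N$ from the second channel divided by $A$. Convolve the sum with $\zeta_b$, where $b=A^{-2/3}/N$. With probability tending to one,
$$|\hat f_1-f|\le BA^{-2/3}/N+A|\zeta_b*U_N^*f|,$$
where $B$ does not depend on $A$.

Now $\|U_N^*f\|_2\le1/M$ for $f\in\mathscr F$. By the Plancherel–Pólya inequality, the last term exceeds $1/(AN)$ on only $O(N^3/M^2)=O(N^{0.02})$ grid intervals of length $1/N$. Call these intervals exceptional. They depend on $f$ but not on the noise.

*Combination.* Put
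$$\hat f=\hat f_0+\tfrac12\operatorname{clip}(\hat f_1-\hat f_0),$$
where clip truncates to $[-1/N,1/N]$. Off the exceptional intervals, the error is at most $(\frac12+BA^{-2/3}+o_P(1))/N$. On them, by (A.1), it is at most
$$\big(\tfrac13+\tfrac23\sqrt{0.02}+\tfrac12+o_P(1)\big)/N.$$
For large $A$, both bounds are below $0.93/N\le0.95\,w_\varepsilon$ with probability tending to one. ∎
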